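# The kernel polynomial method for weights with interior singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel polynomial method is studied for weights $e^{V(x)}(1-x)^\alpha(1+x)^\beta\prod_j|x-x_j|^{\gamma_j}$ with analytic $V$, which model power-law singularities inside the spectrum. Let $Q_N$ be the least squared resolution of a non-negative kernel with $N$ damping factors. Interior singularities are shown to change the Jackson law $Q_N\asymp N^{-2}$. For generic positions $x_j$, $-1/2\le\alpha,\beta\le0$ and $0<\gamma_j\le1$, we prove $Q_N=N^{-2+\eta+o(1)}$, provided that an explicit angle $\eta$, determined by the Szegő phase, is less than one. For generic positions and $\alpha,\beta>3/2$, $Q_N$ does not tend to zero, and no choice of damping factors gives uniform convergence for all continuous functions. For constant $V$, $-1/2\le\alpha,\beta<1/2$ and $\gamma_j<2$, the Jackson law holds exactly for the sieved Jacobi weights with non-negative parameters.

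*Keywords:* kernel polynomial method, generalized Jacobi polynomials, damping factors, non-negative kernels, van Hove singularities

## 1. Introduction

The density of states (DOS) of a large Hermitian matrix can be computed from polynomial moments, without diagonalization. The kernel polynomial method (KPM) represents it as a weight times a truncated orthogonal series [1, 2]. Damping factors keep the result non-negative. For Chebyshev polynomials, the Jackson factors achieve this with resolution of order $1/N$ from $N$ moments.

Raikov and Beltukov [3] proposed to include the power laws at the spectral edges in the weight. They found the optimal damping factors for Jacobi polynomials in Gasper's parameter range, and showed that the edge exponents affect only the constant in front of $1/N$. Moments for other weights are also cheap to obtain [4, 5], so it is natural to treat every known singularity of the DOS in the same way. Many singularities lie inside the spectrum. Dirac and Weyl points give $|x-x_0|$ and $|x-x_0|^2$, and high-order van Hove points give negative powers [6]. This raises the question of what resolution non-negative damping can then achieve.

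The standard constructions of non-negative kernels rest on product formulas: Gasper's for Jacobi polynomials [7, 8], and their analogues for reflection-invariant weights [9, 10]. No such formula is available for a general position of the singularities. Mean convergence of the corresponding partial sums is classical [11, 12], and the polynomials have complete asymptotic expansions [13–15]. To our knowledge, optimal non-negative kernels have not been studied in this setting.

In this paper we show that one interior singularity can change the exponent of the resolution, or prevent convergence. For the weight $(1-x^2)^\alpha|x-\frac13|$, for example, the optimal squared resolution is $N^{\alpha-3/2+o(1)}$ when $0\le\alpha\le3/2$, and is bounded away from zero when $\alpha>3/2$. With the singularity moved to $0$, it is of order $N^{-2}$ for all these $\alpha$.

Section 2 describes the method and the polynomials. Section 3 states the main theorems and gives the damping factors. Section 4 proves the lower bounds. Section 5 identifies weights that keep the Jackson law. Section 6 proves non-negativity of the new kernels, and Section 7 gives examples.

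## 2. The Kernel Polynomial Method

### 2.1. Spectral properties

Let $\rho$ be the DOS of a matrix with spectrum in $[-1,1]$. Fix a weight

$$w(x)=e^{V(x)}(1-x)^\alpha(1+x)^\beta\prod_j|x-x_j|^{\gamma_j},\qquad \int_{-1}^1w\,dx=1.\tag{1}$$

Here $V$ is real-analytic on $[-1,1]$, $\alpha,\beta,\gamma_j>-1$ and $\gamma_j\ne0$. The points $x_j=\cos\theta_j$, $0<\theta_j<\pi$, are distinct and finite in number, and **at least one is present** unless stated otherwise.

We call $w$ *generic* if $\sum l_j\theta_j\notin\pi\mathbb Z$ for all integers $l_j$ with $0<\sum|l_j|\le8$. For one singularity this excludes finitely many positions.

The orthonormal polynomials satisfy $xp_n=a_{n+1}p_{n+1}+b_np_n+a_np_{n-1}$, where $a_0=0$ and $a_n=\frac12+O(1/n)$ [13, Theorem 1.1]. The KPM approximation is

$$\rho_{\rm KPM}(x)=w(x)\int K(x,y)\rho(y)\,dy,\qquad K(x,y)=\sum_{n<N}g_np_n(x)p_n(y),\quad g_0=1.\tag{2}$$

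Put $g_n=0$ for $n\ge N$. Then

$$K=\sum_nd_nS_n,\qquad d_n=g_n-g_{n+1},\qquad S_n(x,y)=\sum_{k\le n}p_k(x)p_k(y).\tag{3}$$

Throughout, $m=n+\frac12$, and $\equiv$ denotes congruence modulo $2\pi$. Constants may depend on $w$, on fixed exponents and on fixed test functions, but not on $N$ or the $g_n$.

### 2.2. Generalized Jacobi polynomials

On the circle the weight becomes

$$W(\theta)=\pi w(\cos\theta)|\sin\theta|={\rm const}\cdot e^{V(\cos\theta)}\prod_{c\in\mathcal S}|e^{i\theta}-e^{ic}|^{2\kappa(c)},\tag{4}$$

where $\mathcal S=\{0,\pi,\pm\theta_j\}$ modulo $2\pi$. The exponents are $\kappa(0)=\alpha+\frac12$, $\kappa(\pi)=\beta+\frac12$ and $\kappa(\pm\theta_j)=\gamma_j/2$. Set $\kappa=0$ elsewhere, and $\kappa_*=\max\kappa$.

If $V(\cos\theta)=\sum V_k\cos k\theta$, the Szegő phase is

$$\sigma(\theta)=\frac12\sum_kV_k\sin k\theta+\sum_{c\in\mathcal S}\kappa(c)\,{\rm saw}(\theta-c).\tag{5}$$

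The function ${\rm saw}$ is $2\pi$-periodic, equals $(\theta-\pi)/2$ on $(0,2\pi)$, and vanishes at $0$. Thus $\sigma$ is odd, jumps by $-\pi\kappa(c)$ at $c$, and takes the midpoint value there.

Near a singularity the polynomials are described by the entire function

$$E_\kappa(y)=\sqrt{\pi/2}\;y^{1/2-\kappa}\bigl(J_{\kappa-1/2}(y)+iJ_{\kappa+1/2}(y)\bigr).\tag{6}$$

We have $E_0(y)=e^{iy}$ and $E_\kappa(-y)=\overline{E_\kappa(y)}$ for real $y$. For $\kappa\ge0$, Poisson's integral shows that $E_\kappa$ is the Fourier transform of a positive measure on $[-1,1]$. Hankel's expansions give, on the real line,

$$E_\kappa=e^{iy}e_++e^{-iy}e_-,\qquad |e_+^{(l)}|\lesssim(1+|y|)^{-\kappa-l},\qquad |e_-^{(l)}|\lesssim(1+|y|)^{-\kappa-1-l}.\tag{7}$$

For $\theta$ near a real point $a$, with $\kappa=\kappa(a)$, define

$$P_a(\theta)=m^\kappa E_\kappa\bigl(m(\theta-a)\bigr)e^{ima}U_a(\theta),\qquad U_a(\theta)=\frac{|\theta-a|^\kappa}{\sqrt{W(\theta)}}\,e^{i\sigma(\theta)+\frac{i\pi\kappa}2{\rm sgn}(\theta-a)}.\tag{8}$$

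The function $U_a$ extends analytically across $a$, does not vanish, and has $\arg U_a(a)=\sigma(a)$. For $a\notin\mathcal S$, (8) reduces to $P(\theta)=W(\theta)^{-1/2}e^{im\theta+i\sigma(\theta)}$.

Let $D_n$ be the reproducing kernel of the trigonometric polynomials of degree at most $n$ in $L^2(W\,d\theta/2\pi)$. Since $W$ is even,

$$2S_n(\cos\theta,\cos\varphi)=D_n(\theta,\varphi)+D_n(\theta,-\varphi).\tag{9}$$

Put $\Omega_k=\{2\sum l_j\theta_j:\ l_j\in\mathbb Z,\ \sum|l_j|\le k\}$. The following consequence of [14, 15] is derived in the Appendix.

**Lemma 1.** *Let $a,b$ be real, with $a=b$ if $a\equiv b$. Near $(a,b)$,*

$$D_n(\theta,\varphi)=\frac{{\rm Im}\bigl[P_a(\theta)\overline{P_b(\varphi)}\bigr]}{\sin\frac{\theta-\varphi}2}+{\rm Re}\bigl[A_nP_a(\theta)\overline{P_b(\varphi)}+B_nP_a(\theta)P_b(\varphi)\bigr].\tag{10}$$

*The functions $A_n,B_n$ are holomorphic in a fixed complex neighbourhood of $(a,b)$. There they have uniform asymptotic expansions of the form*

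$$\sum_{k\ge1}m^{-k}\sum_{\omega\in\Omega_k}c_{k,\omega}(\theta,\varphi)e^{-im\omega}.$$

*The coefficient of $m^{-1}$ in $A_n$ is independent of $n$. In $B_n$ it is $\sum_{c\in\mathcal S}B^{c}e^{-2i(mc+\sigma(c))}$, with $B^c$ independent of $n$ and*

$$B^{c}(\theta,\varphi)=-\frac{\kappa(c)}{4\sin\frac{\theta-c}2\sin\frac{\varphi-c}2}\qquad\text{for }c\not\equiv a,b.\tag{11}$$

Comparing parities of the coefficients of the $\theta_j$ gives a property that will be used several times.

**(G)** If $w$ is generic, $a,b\in\mathcal S$ and $a\pm b\equiv\omega\in\Omega_3$, then $a\equiv b$ or $a\equiv-b$. Also, for $0<u\le\pi$ at most one of the points $\theta_j\pm u$ lies in $\mathcal S$.

### 2.3. The model kernel

For $\kappa>-1/2$ put

$$G_t(u,v)=t^{2\kappa}\frac{{\rm Im}[E_\kappa(tu)E_\kappa(-tv)]}{u-v}=\int_0^ty^{2\kappa}\,{\rm Re}[E_\kappa(yu)E_\kappa(-yv)]\,dy.\tag{12}$$

The second equality follows from $yE_\kappa'=iyE_\kappa-\kappa(E_\kappa-\overline{E_\kappa})$. If $a=b$, $\theta=a+u$ and $\varphi=a+v$, the first term of (10) equals

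$$C_1G_m(u,v)+C_2\,m^{2\kappa}\,{\rm Re}[E_\kappa(mu)E_\kappa(-mv)].\tag{13}$$

Here $C_1,C_2$ are analytic in $(\theta,\varphi)$ and independent of $n$, and $C_1(a,a)=2|U_a(a)|^2>0$.

Let $\iota=1$ if $uv<0$, and $\iota=0$ otherwise. Integration by parts and Weber's integral [16, (10.22.67)] give

$$H_\tau(u,v):=2\tau\int_0^\infty te^{-\tau t^2}G_t\,dt=c\,\tau^{-\kappa-\frac12}e^{-(|u|-|v|)^2/4\tau}\,Y_\iota(|uv|/\tau),\tag{14}$$

where $c>0$ and $Y_\iota(z)={}_1F_1(\kappa+\iota;2\kappa+1;-z)$. This is the rank-one Dunkl heat kernel [17]. Kummer's transformation and the asymptotics of ${}_1F_1$ give the following facts for $z\ge0$.

- Always $|Y_\iota|\lesssim(1+z)^{-\kappa-\iota}$.
- If $\iota=0$ or $\kappa>0$, then $Y_\iota\asymp(1+z)^{-\kappa-\iota}$. If $\kappa=0$, then $Y_1=e^{-z}$.
- If $\kappa<0$, then $e^zY_1={}_1F_1(\kappa;2\kappa+1;z)$ decreases from $1$ to $-\infty$. Hence $Y_1$ changes sign exactly once.

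Finally, by [16, (13.10.10)],

$$\int_0^\infty z^{\kappa+\frac{s-1}2}Y_1(z)\,dz=\frac{C}{\Gamma\bigl(\frac{1+2\kappa-s}2\bigr)},\qquad C>0,\quad 0<s<1.\tag{15}$$

## 3. Optimal non-negative kernel

Up to a constant factor, the squared resolution used in [2, 3] is

$$Q=\iint(x-y)^2K(x,y)\,w(x)w(y)\,dx\,dy=2a_1^2(1-g_1).\tag{16}$$

Let $Q_N$ be its infimum over kernels (2) that are non-negative on $[-1,1]^2$.

By Lemma 1, a singularity at $\theta_j$ couples the mirror points $\theta_j+u$ and $\theta_j-u$, however far apart they are. The phase and amplitude of this coupling are

$$\begin{aligned}\psi_j(u)&=\sigma(\theta_j+u)+\sigma(\theta_j-u)-2\sigma(\theta_j),\\ R_j(u)&=\frac{\kappa(\theta_j)}{4\sin^2(u/2)}+\frac{\kappa(\theta_j+\pi)\,e^{2i(\sigma(\theta_j)-\sigma(\theta_j+\pi))}}{4\cos^2(u/2)}.\end{aligned}\tag{17}$$

For generic weights the second term of $R_j$ is absent. Define

$$\eta_j=\min\Bigl\{1,\ \frac2\pi\inf_{(f,h)}\ \operatorname*{ess\,sup}_{0<u<\pi}\bigl|{\rm Arg}\bigl[e^{i\psi_j(u)}\bigl(h+fR_j(u)\bigr)\bigr]\bigr|\Bigr\},\qquad\eta=\max_j\eta_j,\tag{18}$$

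where $(f,h)$ runs over the non-zero elements of $\mathbb R\times\mathbb C$. This is a finite-dimensional analogue of the angle condition of Helson and Szegő [18].

The function $h+fR_j$ is analytic on $(0,\pi)$, so its argument can jump only by multiples of $\pi$. Comparing with the jumps of $\psi_j$ gives

$$\eta_j\ge{\rm dist}\bigl(\kappa(\theta_j+u)-\kappa(\theta_j-u),\mathbb Z\bigr),\qquad0<u<\pi.\tag{19}$$

**Theorem 1.**

*(a) For every weight (1) and every $s>2-\eta$, $Q_N\gtrsim N^{-s}$.*

*(b) Let $w$ be generic, with $\alpha,\beta\ge-1/2$, all $\gamma_j>0$ and $\max(\eta,\kappa_*)<1$. Then $Q_N\lesssim N^{-s}$ for every $s<2-\max(\eta,\kappa_*)$.*

*(c) Under the hypotheses of (b),*

$$Q_N=N^{-2+\eta+o(1)}$$

*whenever $\kappa_*\le\eta$. This inequality is automatic if $\kappa_*\le1/2$, or if $\alpha=\beta=\kappa_*-1/2$, or if there are at least two points $x_j$ and some $\gamma_j=2\kappa_*$.*

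The next theorem shows that, in the presence of an interior singularity of any strength, the edge exponents limit the resolution.

**Theorem 2.** *Let $w$ be generic and $\mu=\min(\alpha,\beta)+\frac12>0$. Then*

$$Q_N\gtrsim\begin{cases}N^{\mu-2},&\mu<2,\\1/\log N,&\mu=2,\\1,&\mu>2.\end{cases}$$

*If $\mu>2$, then for any sequence of kernels (2), non-negative or not, there is a continuous $f$ such that $\int K(x,y)f(y)w(y)\,dy$ does not converge uniformly to $f$.*

Thus Cesàro means of every order, and de la Vallée Poussin means, fail even for the polynomial weight $(1-x^2)^2(x-\frac13)^2$.

**Theorem 3.** *For every weight (1) with some $\gamma_j<0$, $Q_N\gtrsim N^{-s}$ for every $s>1+\gamma_j$.*

Section 7 gives families in which the exponents of Theorems 2 and 3 are attained. The upper bounds there and in Theorem 1 come from the following construction.

**Theorem 4.** *Let $w$ be generic with $\alpha,\beta\ge-1/2$. Let $0<s<2$ satisfy $s+\kappa(\theta)\ne1$ for all $\theta$, and $s<1+\gamma_j$ for every negative $\gamma_j$. Put*

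$$q_j(u)=s-1+\kappa(\theta_j+u)+\kappa(\theta_j-u).$$

*Suppose there are $h_j\in\mathbb C$ such that $Z_j=e^{i\psi_j}(h_j+R_j)$ satisfies*

$$Z_j(u)\ne0,\qquad|{\rm Arg}\,Z_j(u)|<\frac\pi2\bigl(1-q_j(u)\bigr)\tag{20}$$

*at every $u\in(0,\pi]$ with $q_j(u)>0$. With $\varepsilon=(\log N)^2/N$, define*

$$\begin{aligned}\tilde d_n&=m^{s-1}e^{-\varepsilon m}\Bigl(1+\frac1m\sum_j{\rm Re}\bigl[2ih_j\sin\theta_j\,e^{-2i(m\theta_j+\sigma(\theta_j))}\bigr]\Bigr),\\ g_n&=\frac{\sum_{k=n}^{N-1}\tilde d_k}{C_0+\sum_{k=0}^{N-1}\tilde d_k},\qquad n\ge1.\end{aligned}\tag{21}$$

*Then, for a sufficiently large constant $C_0$ and all large $N$, the kernel (2) is non-negative and $Q\lesssim\varepsilon^s$.*

These factors contain a small oscillation at each frequency $2\theta_j$. It adds the constant $h_j$ to the reflected amplitude $R_j$.

## 4. Resolution of the optimal kernel

### 4.1. Differences of the damping factors

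**Lemma 2.** *Let $K\ge0$ and $\lambda_n=1-g_n$. Then $\lambda_n\ge0$, $\int(x-y)^2K(x,y)w(y)\,dy\lesssim Q$ on $[-1,1]$, and*

$$|d_n|\lesssim Qm,\qquad|d_{n+1}-d_n|\lesssim Q,\qquad|d_n|\le\lambda_n/k+CQk\quad(k=1,2,\dots).\tag{22}$$

*Proof.* The kernel is symmetric and stochastic, so $|g_n|\le1$. The function $\int(x-y)^2K(x,y)w(y)\,dy$ is a polynomial of degree at most two. It is non-negative on $[-1,1]$ and has mean $Q$, so it is $O(Q)$ there. The recurrence relation gives

$$2\bigl(a_{n+1}^2d_n-a_n^2d_{n-1}\bigr)=\iint(x-y)^2K(x,y)\,p_n(x)p_n(y)\,w(x)w(y)\,dx\,dy.$$

The right side is $O(Q)$, since $2|p_n(x)p_n(y)|\le p_n(x)^2+p_n(y)^2$. Summing over $n$ gives the first bound in (22), and $a_n=\frac12+O(1/n)$ then gives the second. For $n\ge k$ the third follows from

$$0\le\lambda_{n\pm k}=\lambda_n\pm kd_n+O(Qk^2).$$

For $n<k$ it follows from the first. ∎

Since $\sum_{n<N}d_n=1$, we always have $Q_N\gtrsim N^{-2}$. For $s>0$, summation by parts gives

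$$X_s:=\sum_nd_nm^{-s}=\sum_{n\ge1}\lambda_n\bigl((m-1)^{-s}-m^{-s}\bigr)\asymp\sum_n\lambda_nm^{-s-1}\gtrsim N^{-s},\tag{23}$$

because $\lambda_n=1$ for $n\ge N$. To prove Theorems 1(a) and 3 it therefore suffices to show that $X_s\lesssim Q$.

### 4.2. Reflection at a singularity: proof of Theorem 1(a)

Fix $j$ and $s$ with $2-\eta_j<s<2$. In particular $s>1$. Choose $u_0\in(0,\pi)$ with $\theta_j\pm u_0\notin\mathcal S$, and put $\theta=\theta_j+u$, $\varphi=\theta_j-u+v$. Let $\chi(u)\ge0$ and $\zeta(v)\ge0$ be smooth and supported near $u_0$ and $0$ respectively, with $\zeta=1$ near $0$.

Multiply $2K(\cos\theta,\cos\varphi)\ge0$ by

$$\sqrt{W(\theta)W(\varphi)}\,\chi(u)\zeta(v)\,|v|^{s-2}/\Gamma(s-1),$$

and integrate over $u$ and over one half-line $\pm v>0$.

By (9) and (10), $2S_n$ is the real part of a sum of two terms. The first is a multiple of $P(\theta)\overline{P(\varphi)}$. It oscillates as $e^{2imu}$, so its integral decreases faster than any power of $m$. The second is

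$$\Bigl(\frac{-i}{\sin\frac{\theta+\varphi}2}+B_n(\theta,\varphi)+A_n(\theta,-\varphi)\Bigr)P(\theta)P(\varphi).$$

To this we apply the endpoint expansion, valid for smooth compactly supported $F$,

$$\int_{\pm v>0}\frac{|v|^{s-2}}{\Gamma(s-1)}e^{imv}F(v)\,dv=e^{\pm\frac{i\pi(s-1)}2}m^{1-s}F(0)+c_\pm m^{-s}F'(0)+O(m^{-s-1}).$$

The expansions in Lemma 1 may be differentiated, so all remainders are $O(m^{-s-1})$. By (22), they contribute $O(Q)$ after summation against $d_n$. Summation by parts and (22) also give

$$\sum_nd_nm^{-s}e^{im\xi}=O(Q)\qquad\text{for }\xi\not\equiv0.$$

The only non-oscillating terms of order $m^{-s}$ come from (11) with $c\equiv\theta_j$ or $c\equiv\theta_j+\pi$. Together they give $e^{i\psi_j}R_j$. Hence

$${\rm Re}\Bigl[e^{\pm\frac{i\pi(s-1)}2}\int\chi\,e^{i\psi_j}(h+fR_j)\,du\Bigr]\ge-C_\chi Q,\tag{24}$$

where the numbers

$$f=X_s,\qquad h=\frac{-i}{\sin\theta_j}\sum_nd_nm^{1-s}e^{2i(m\theta_j+\sigma(\theta_j))}$$

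do not depend on $\chi$ or on the sign.

Regard the left sides of (24) as linear functionals of $(f,h)\in\mathbb R\times\mathbb C$. Suppose all of them were non-negative at some non-zero vector. Then

$$\bigl|{\rm Arg}\bigl[e^{i\psi_j}(h+fR_j)\bigr]\bigr|\le\pi(2-s)/2$$

almost everywhere, contradicting $2-s<\eta_j$. By compactness of the unit sphere, there are therefore finitely many of these functionals whose minimum is at most $-c\,|(f,h)|$ everywhere. Applying (24) to them gives $X_s\lesssim Q$. ∎

### 4.3. The edges: proof of Theorem 2

An oscillation of the damping factors can cancel the reflected term at one edge, but not at both. The next lemma makes this quantitative and does not assume positivity.

**Lemma 3.** *Let $w$ and $\mu$ be as in Theorem 2. Suppose that $|d_n|\le\Lambda m$ and $\int(1\mp y)^2|K(\pm1,y)|w(y)\,dy\le\Lambda$ for both signs. Then $|d_n|\lesssim\Lambda m^{1-\mu}$.*

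*Proof.* The argument is linear in $K$, so take $\Lambda=1$. We show that a bound $|d_n|\lesssim m^\nu$ with $\nu\le1$ implies $|d_n|\lesssim m^{1-\mu}+m^{\nu-1}$. Finitely many iterations then prove the lemma.

For smooth periodic $F$ and $k\ge1$, put

$$F[k]=\sum_nd_n\int_0^{2\pi}F(t)e^{i(n-k)t}\,dt=O(k^\nu).$$

Let $a\in\{0,\pi\}$, and let $t_0\notin\pi\mathbb Z$ satisfy $t_0-a\notin\mathcal S$. We have $P_a(a)=cm^{\kappa(a)}e^{ima}$ with $c>0$, and $\overline{P_a(a)}=\pm P_a(a)$. For $t=a+\varphi$ near $t_0$, Lemma 1 gives

$$S_n(\cos a,\cos\varphi)=D_n(a,\varphi)={\rm Re}\Bigl[\Bigl(\frac{-i}{\sin(t/2)}+B_n\pm\overline{A_n}\Bigr)P_a(a)P(\varphi)\Bigr].$$

Take $F$ supported near $t_0$, and integrate $K(\cos a,\cos\varphi)$ against

$$F(t)\sin(t/2)\sqrt{W(\varphi)}\,e^{-i\sigma(\varphi)-i(k+1/2)t}.$$

The result is $O(1)$ by hypothesis. The conjugate half of the real part oscillates as $e^{-i(n+k+1)t}$ and also contributes $O(1)$. Therefore

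$$\sum_nd_nm^{\kappa(a)}\int F(t)\bigl[1+i\sin(t/2)(B_n\pm\overline{A_n})\bigr]e^{i(n-k)t}\,dt=O(1).$$

Divide by $k^{\kappa(a)}$ and expand the powers of $m$ about $k$. The integrals decrease rapidly in $|n-k|$, and a factor $n-k$ replaces $F$ by $iF'$. We obtain

$$F[k]+\frac1k\sum_{\omega\in\Omega_1}e^{-i(k+1/2)\omega}F_{a,\omega}[k]=O(k^{-\mu}+k^{\nu-2}),\tag{25}$$

where $F_{a,\omega}$ is smooth, independent of $k$, and supported in ${\rm supp}\,F-\omega$. By (11),

$$F_{a,2\theta_j}(t-2\theta_j)=\frac{C\,F(t)\sin(t/2)}{\cos a\cos(t/2)-\cos(t/2-\theta_j)},\tag{26}$$

with $C\ne0$ independent of $a$.

By genericity, every $t_0\notin\pi\mathbb Z$ admits at least one choice of $a$. Hence (25) and a partition of unity give

$$F[k]=O(k^{-\mu}+k^{\nu-1})\qquad\text{if }{\rm supp}\,F\cap\pi\mathbb Z=\emptyset.\tag{27}$$

Now let $t_0=2\theta_j$ or $t_0=2\theta_j+\pi$. By genericity both choices of $a$ are allowed. Subtract the two versions of (25), so that $F[k]$ cancels. For $\omega\ne2\theta_j$ we have $t_0-\omega\notin\pi\mathbb Z$, and (27) applies to $F_{a,\omega}$. What remains is

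$$(F_{0,2\theta_j}-F_{\pi,2\theta_j})[k]=O(k^{1-\mu}+k^{\nu-1}).$$

Since $\cos(t_0/2)\ne0$, (26) shows that this difference can be any smooth function supported near $0$, or near $\pi$. Together with (27), this proves the last bound for every smooth $F$. For $F=1$ we have $F[k]=2\pi d_k$, which completes the step. ∎

If $K\ge0$, Lemma 2 allows $\Lambda=CQ$. Then

$$1=\sum_{n<N}d_n\lesssim Q\sum_{n<N}m^{1-\mu},$$

which is the first assertion of Theorem 2.

Now let $\mu>2$, and suppose that a sequence of kernels gives uniform convergence for all continuous $f$. By the Banach–Steinhaus theorem, $\sup_x\int|K(x,y)|w(y)\,dy$ is bounded along the sequence, and hence so are the eigenvalues $g_n$. Lemma 3 gives a common summable majorant for the $d_n$. Each $g_n$ tends to $1$, so each $d_n$ tends to $0$. By dominated convergence $\sum d_n\to0$, contradicting $\sum d_n=1$. ∎

### 4.4. Divergent singularities: proof of Theorem 3

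Let $\kappa=\gamma_j/2<0$ and $1+2\kappa<s<1$. By (14), the function $\int_0^\infty H_\tau(u,v)\tau^{-1-s/2}\,d\tau$ is continuous near $(1,-1)$. By (15) it is negative there.

Choose a smooth $\chi\ge0$, not identically zero, supported near this point, and put $\Phi(t)=\iint\chi\,G_t\,du\,dv$. By (7) and (12), $\Phi$ decreases rapidly at infinity and is $O(t^{2\kappa+1})$ at zero. Fubini's theorem gives

$$2\Gamma(1-s/2)\int_0^\infty t^{s-1}\Phi(t)\,dt=\iint\chi\int_0^\infty H_\tau\,\tau^{-1-s/2}\,d\tau\,du\,dv<0.\tag{28}$$

Set $\theta=\theta_j+ru$ and $\varphi=\theta_j+rv$, where $0<r<r_0$ and $r_0$ is small. On the support of $\chi$, (9), (10) and (13) give

$$2r^{2\kappa+1}S_n=C_1(\theta_j,\theta_j)\,G_{mr}(u,v)+r(mr)^{2\kappa}\sum_{\pm,\pm}c_{\pm\pm}E_\kappa(\pm mru)E_\kappa(\pm mrv).$$

The coefficients $c_{\pm\pm}$ and their derivatives in $u,v$ are bounded uniformly in $n$ and $r$. By (7), the last term integrates against $\chi$ to $O\bigl(r(mr)^{2\kappa}(1+mr)^{-3}\bigr)$.

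Integrate $K\ge0$ against $\chi(u,v)\,r^{s+2\kappa}\,du\,dv\,dr$. By (28), for some $c>0$,

$$0\le\sum_nd_n\bigl(-cm^{-s}+O(m^{-s-1})\bigr).$$

The last bound in (22), together with (23), now gives $X_s\le C(X_s/k+Qk)$. Fixing $k>2C$ yields $X_s\lesssim Q$. ∎

## 5. Special cases

Let $T_k$ be the Chebyshev polynomial of the first kind. The sieved Jacobi weights (see [19] for the ultraspherical case) are

$$w(x)={\rm const}\cdot\frac{(1-T_k(x))^{\kappa_0}(1+T_k(x))^{\kappa_1}}{\sqrt{1-x^2}},\qquad k\ge1,\quad\kappa_0,\kappa_1\ge0.\tag{29}$$

For $k=1$ they are Jacobi weights. For $k=2$ they are the weights $(1-x^2)^\alpha|x|^\gamma$ with $\alpha\ge-1/2$ and $\gamma\ge0$. In the next theorem the points $x_j$ are arbitrary and may be absent.

**Theorem 5.** *Every weight (29) has $Q_N\asymp N^{-2}$. Conversely, let $w$ be a weight (1) with constant $V$, $-1/2\le\alpha,\beta<1/2$ and all $\gamma_j<2$. If $w$ is not of the form (29), then $Q_N\gtrsim N^{-s}$ for some $s<2$.*

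*Proof.* The first assertion combines known results. Put $\lambda=k(\kappa_0+\kappa_1)$. The case $\lambda=0$ is Jackson's, so let $\lambda>0$.

In the angle $\theta/2$, $W$ is the Dunkl weight of a dihedral group with total multiplicity $\lambda$. The difference $D_n-D_{n-1}$ is the reproducing kernel of its harmonics of degree $2n$. Xu's formula [9] and Rösler's positivity theorem [10] give

$$D_n-D_{n-1}=\int_{-1}^1\frac{2n+\lambda}{\lambda}C_{2n}^\lambda(t)\,d\nu_{\theta,\varphi}(t),$$

with a probability measure $\nu_{\theta,\varphi}$ independent of $n$. The integrand is $\hat p_n(2t^2-1)\hat p_n(1)$, where the $\hat p_n$ are orthonormal for the normalized Jacobi weight with parameters $(\lambda-\frac12,-\frac12)$.

The factors of [3] for these parameters satisfy $\sum g_n\hat p_n(x)\hat p_n(1)\ge0$ and $1-g_1=O(N^{-2})$. By (9) they give a non-negative kernel for $w$. The lower bound was proved in Section 4.1.

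For the converse, by Theorems 1(a) and 3 it suffices to show that $w$ has the form (29) when $\eta=0$ and all $\gamma_j>0$. This is clear if there is no $x_j$. Otherwise $0\le\kappa<1$, so (19) gives $\kappa(\theta_j+u)=\kappa(\theta_j-u)$ for all $u$. Since $\kappa$ is also even, every $2\theta_j$ is a period of $\kappa$.

The support of $\kappa$ is finite modulo $2\pi$ and non-empty, so its periods form a group $(2\pi/k)\mathbb Z$. Thus $\mathcal S\subset(\pi/k)\mathbb Z$, and $\kappa$ is constant on the even multiples of $\pi/k$ and on the odd ones. With constant $V$, (4) becomes (29). ∎

## 6. Asymptotic behavior

### 6.1. Asymptotics of the damped sum

We now prove Theorem 4. It suffices to show that

$$\sum_{n\ge0}\tilde d_nS_n(x,y)\ge-C\qquad\text{on }[-1,1]^2,\text{ for all small }\varepsilon>0.\tag{30}$$

Indeed, $S_n$ grows at most polynomially in $n$, so for $\varepsilon=(\log N)^2/N$ the terms with $n\ge N$ contribute $o(1)$. The kernel defined by (21) is

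$$K=\frac{C_0+\sum_{n<N}\tilde d_nS_n}{C_0+\sum_{n<N}\tilde d_n}.$$

Its denominator is of order $\varepsilon^{-s}$. Hence (30) gives $K\ge0$, and $1-g_1\lesssim\varepsilon^s$.

By compactness, it is enough to prove (30) for $(\theta,\varphi)=(a+u,b+v)$ in some neighbourhood of each point $(a,b)$. If $a\equiv\pm b$, we take $a=b$.

By (G), every value of $s-1+\kappa$ occurs as some $q_j(u)$. So (20) forces

$$s+\kappa_*<2.\tag{31}$$

Insert (9), (10), (13) and (21) into $2\tilde d_nS_n$. Apart from terms containing $G_m$, this produces the real parts of terms

$$c(\theta,\varphi)\,m^{s-1-k+\kappa(a)+\kappa(b)}e^{-\varepsilon m}e^{im\xi}E_{\kappa(a)}(mu)E_{\kappa(b)}(\pm mv),\qquad\xi=a\pm b-\omega,\tag{32}$$

with $\omega\in\Omega_k$ and $c$ continuous. We call $k$ the *order* of the term, and call the term *resonant* if $\xi\equiv0$.

By (7), $|P_a|\lesssim m^{\max(\kappa(a),0)}$. The remainder after order three is thus $O(m^{s-5+2\kappa_*})$, which is summable by (31).

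For each of the other terms, replace $m$ by a real variable $t$ and insert a smooth cutoff equal to $0$ for $t\le\frac14$ and to $1$ for $t\ge\frac12$. Poisson summation expresses the sum over $m$ through integrals with frequencies $\xi+2\pi l$, $l\in\mathbb Z$. By (7) and repeated integration by parts, the integrals with non-zero frequency sum to $O(1)$, uniformly for small $u,v,\varepsilon$. Therefore non-resonant terms have bounded sums, and each resonant sum equals its integral up to $O(1)$.

The integral form of (12) gives the same conclusion for the terms with $G_m$:

$$\sum_n\tilde d_nG_m(u,v)=L(u,v)+O(1),\qquad L(u,v)=\int_0^\infty t^{s-1}e^{-\varepsilon t}G_t(u,v)\,dt.\tag{33}$$

### 6.2. Regions of the kernel

**Off the diagonal: $a\not\equiv\pm b$.** If $a,b\in\mathcal S$, no term is resonant, by (G). Otherwise, by symmetry, assume $b\notin\mathcal S$. Terms of order zero are non-resonant. Terms of order at least two are absolutely summable by (31).

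Put $q=s-1+\kappa(a)$. The hypotheses give $q\ne0$, and $s<1$ whenever $\kappa(a)<0$. So if $q<0$, the terms of order one are also absolutely summable. If $q>0$, then $\kappa(a)\ge0$.

Let $q>0$. A resonance of order one means $a\pm b\equiv\pm2\theta_j$. We treat each resonance separately. After changes of sign of $\theta$ and $\varphi$, it takes the form $a=\theta_j+u_0$, $b=\theta_j-u_0$, with $0<|u_0|\le\pi$. There are two contributions:

- the coefficient (11) in $D_n(\theta,\varphi)$ gives $R_j(u_0)$;
- the oscillating part of (21), times the first term of $D_n(\theta,-\varphi)$, gives $h_j$.

Up to $O(1)$, their sum is

$${\rm Re}\Bigl[c(\theta,\varphi)\int_0^\infty t^{q-1}e^{-\varepsilon t}E_{\kappa(a)}(tu)e^{itv}\,dt\Bigr],\qquad c(a,b)=|U_a(a)U_b(b)|\,Z_j(|u_0|).\tag{34}$$

Write $E_{\kappa(a)}(y)=\int e^{iyz}\,d\nu(z)$ with $\nu\ge0$. The integral in (34) equals

$$\Gamma(q)\int\bigl(\varepsilon-i(zu+v)\bigr)^{-q}\,d\nu(z),$$

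which lies in the sector $|{\rm Arg}|\le\pi q/2$. By (20) and continuity of $c$, the expression (34) is non-negative near $(a,b)$.

**The regular diagonal: $a=b\notin\mathcal S$.** Here $\kappa=0$, and since $0<s<2$,

$$L=\Gamma(s)\,\frac{{\rm Im}\,(\varepsilon-i(u-v))^{-s}}{u-v}\gtrsim(\varepsilon+|u-v|)^{-s-1}.$$

Resonant terms with the factor $e^{it(u-v)}$ are $O((\varepsilon+|u-v|)^{-s})$ and are absorbed by $C_1L$. Those with the factor $e^{it(u+v)}$ are treated as in the previous case, with $u_0=\pi$.

**The singular diagonal: $a=b\in\mathcal S$.** Put $\kappa=\kappa(a)$. We first bound $L$ from below. Combine

$$t^{s-2}e^{-\varepsilon t}=\frac1{\Gamma(2-s)}\int_\varepsilon^\infty(y-\varepsilon)^{1-s}e^{-yt}\,dy$$

with the subordination formula

$$e^{-yt}=\frac y{2\sqrt\pi}\int_0^\infty e^{-\tau t^2-y^2/4\tau}\tau^{-3/2}\,d\tau.$$

Using (14), we get

$$L=\int_0^\infty H_\tau\,\Psi\Bigl(\frac\varepsilon{\sqrt\tau}\Bigr)\frac{d\tau}{\tau^{1+s/2}},\qquad\Psi(x)=c\int_0^\infty y^{1-s}(x+y)e^{-(x+y)^2/4}\,dy.\tag{35}$$

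The function $\Psi$ is positive and continuous on $[0,\infty)$. For $s<1$, integration by parts shows that it is decreasing.

If $a\in\{0,\pi\}$, then $\kappa\ge0$, and by evenness we may assume $u,v\ge0$. In this case $D_n(\theta,-\varphi)$ supplies an additional positive multiple of $L(u,-v)$. It is non-negative by (35), and we discard it. Thus $\iota=1$ needs to be considered only for $a=\pm\theta_j$, where $\kappa\ne0$.

Put

$$\delta=\varepsilon+\bigl||u|-|v|\bigr|,\qquad r=\varepsilon+|u|+|v|,\qquad M=r^{-2\kappa-2\iota}\bigl(\delta^{2\iota-1-s}+r^{2\iota-1-s}\bigr).$$

We claim that $L\gtrsim M$.

Suppose first that $\iota=0$ or $\kappa>0$, so that $H_\tau>0$. For $\delta^2\le\tau\le2r^2$ we have $\tau+|uv|\asymp r^2$, and (14) gives

$$\tau^{-s/2}H_\tau\asymp\tau^{\iota-(1+s)/2}\,r^{-2\kappa-2\iota}.$$

The ranges $[\delta^2,2\delta^2]$ and $[r^2,2r^2]$ in (35) produce the two terms of $M$.

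Suppose next that $\iota=1$ and $\kappa<0$, so that $s<1+2\kappa<1$. In the variable $z=|uv|/\tau$, (35) is the integral of $z^{\kappa+(s-1)/2}Y_1(z)$ against a positive decreasing function. The unweighted integral is positive by (15), and $Y_1$ changes sign once, from plus to minus. A decreasing weight can only reduce the ratio of the negative part to the positive part. So $L$ is at least a fixed fraction of its positive part. Keeping only $Cr^2\le\tau\le2Cr^2$, with $C$ large, gives $L\gtrsim r^{-2\kappa-1-s}\asymp M$. This proves the claim.

It remains to bound the resonant terms (32). Split each integral smoothly into dyadic pieces $t\asymp T\gtrsim1$. Each piece is bounded by

$$C\,T^{s+2\kappa}(1+Tr)^{-2\kappa-\iota}(1+T\delta)^{-3}.\tag{36}$$

To see this, apply (7) to both factors $E_\kappa$. Every resulting frequency $\pm u\pm v$ has modulus at least $\bigl||u|-|v|\bigr|$. Integration by parts and the factor $e^{-\varepsilon t}$ therefore gain any power of $(1+T\delta)^{-1}$. Moreover, $1+T|u|$ and $1+T|v|$ both lie between $(1+Tr)/(2+2T\delta)$ and $1+Tr$. This gives (36) for $\iota=0$.

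For $\iota=1$ we need one more factor $(1+Tr)^{-1}$. Terms of positive order have it, since $T^{-1}\lesssim(1+Tr)^{-1}$. A resonant term of order zero contains $E_\kappa(tu)E_\kappa(-tv)$, because $2\theta_j\not\equiv0$. Its parts involving $e_-$ gain the factor from (7). Its remaining part has frequency $|u-v|=|u|+|v|$ and gains it from integration by parts.

Now sum (36) over $T$. The range $T\le1/r$ gives $O(r^cM)$ for any fixed $c$ with $0<c<\min(1,s+2\kappa+1)$. Since $s\ne1$, the range $T>1/r$ gives

$$O\bigl(r^{-2\kappa-\iota}(\delta^{\iota-s}+r^{\iota-s})\bigr)=O(rM).$$

For small $r$, both are absorbed by $C_1L$. This proves (30) and Theorem 4. ∎

### 6.3. Proof of Theorem 1(b) and (c)

Choose $\max(\eta,\kappa_*)<\eta'<2-s<1$, and let $\Sigma$ be the closed convex sector $|{\rm Arg}|\le\pi\eta'/2$. For each $j$ there is $(f,h)\ne0$ such that $e^{i\psi_j}(h+fR_j)\in\Sigma$ at all points of continuity. The function $R_j$ is positive and strictly decreasing on $(0,\pi]$. As $u\to0$, $R_j\to\infty$ and $\psi_j\to0$. Hence $f\ge0$.

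Two small perturbations may be needed.

- If $f=0$, replace it by a small positive number. Near $u=0$ this adds a non-zero element of $\Sigma$.
- If $f>0$ and $h+fR_j$ has a zero $u_*\in(0,\pi]$, necessarily unique, add to $h$ a small positive multiple of $e^{-i\psi_j(u_*)}$. Near $u_*$ this adds a non-zero element of $\Sigma$, because $|\psi_j(u)-\psi_j(u_*)|\le\pi\kappa_*/2+o(1)$.

Elsewhere, either perturbation changes the argument by an arbitrarily small amount. Dividing by $f$, we obtain a function $Z_j$ without zeros whose one-sided limits satisfy $|{\rm Arg}|<\pi(2-s)/2$.

At any $u$, these limits are $Z_j(u)e^{\pm i\pi\kappa/2}$, where $\kappa=q_j(u)-s+1\in[0,1)$. It follows that $|{\rm Arg}\,Z_j(u)|<\pi(2-s-\kappa)/2$, which is (20). Theorem 4 now proves (b).

The formula in (c) follows from (a) and (b). If $\kappa_*\le1/2$, then (19) and (G) give $\eta\ge\kappa_*$. In each of the other two cases, some $\psi_j$ has jumps of size $\pi\kappa_*$ at two distinct points of $(0,\pi)$. The function $h+fR_j$ vanishes at no more than one of them, and the other forces $\eta_j\ge\kappa_*$. ∎

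## 7. Examples

### 7.1. One singularity

**Corollary.** *Let $w\propto(1-x^2)^\alpha|x-x_0|^\gamma$ be generic, with $|x_0|<1/2$, $\alpha\ge-1/2$, $-1<\gamma\le2\alpha+1$ and $\gamma\ne0$. Then $Q_N=N^{-s_*+o(1)}$, where*

$$s_*=\begin{cases}\max\{0,\ \tfrac32-\alpha\},&\gamma>0,\\[2pt]\max\{0,\ \min(\tfrac32-\alpha,\ 1+\gamma)\},&\gamma<0.\end{cases}$$

*Proof.* The lower bounds are Theorems 2 and 3. The upper bound is trivial if $s_*=0$. Otherwise take $0<s<s_*$, avoiding the finitely many values excluded in Theorem 4.

By symmetry, let $x_0=\cos\theta_0$ with $\pi/3<\theta_0<\pi/2$, and put $\mu=\alpha+\frac12$. By (5), $\psi$ is piecewise constant. It jumps at $\theta_0<\pi-\theta_0<2\theta_0$, and its successive values are $0,\ \pi\mu,\ 0,\ \pi\gamma/2$.

Take $h=\Lambda e^{-i\pi\mu/2}$ with $\Lambda$ large. On $(0,\theta_0)$ we have $|{\rm Arg}\,Z|\le\pi\mu/2$ when $\gamma>0$. On $[\theta_0,\pi]$ the argument of $Z$ tends uniformly to $\psi-\pi\mu/2$ as $\Lambda\to\infty$.

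If $0<\gamma/2\le\mu$, this limit has modulus at most $\pi(\mu-\kappa)/2$ at a point with exponent $\kappa$. Since $\mu<2-s$, (20) holds. If $\gamma<0$, then $s<1$, and (20) can be required only at $\theta_0$ and $\pi-\theta_0$. The limit is zero at both. In either case Theorem 4 applies. ∎

A $d$-dimensional system with parabolic band edges and a conical point is modelled by $\alpha=d/2-1$ and $\gamma=d-1$. The corollary and Theorems 2 and 5 give the following optimal resolutions $\sqrt{Q_N}$.

| $d$ | $x_0=0$ | generic $x_0\in(-\frac12,\frac12)$ |
|---|---|---|
| 2 | $\asymp N^{-1}$ | $N^{-3/4+o(1)}$ |
| 3 | $\asymp N^{-1}$ | $N^{-1/2+o(1)}$ |
| 4 | $\asymp N^{-1}$ | $N^{-1/4+o(1)}$ |
| 5 | $\asymp N^{-1}$ | $\gtrsim(\log N)^{-1/2}$ |
| $\ge6$ | $\asymp N^{-1}$ | $\asymp1$ |

For the divergent weight $|x-\frac13|^{-1/4}$, the optimal resolution is $N^{-3/8+o(1)}$.

### 7.2. Dependence on the analytic factor

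Let $w\propto e^{2\lambda x}|x-\frac13|$ and $\cos\theta_0=\frac13$, so that $\kappa_*=\frac12$. The exponential factor adds $-4\lambda\sin\theta_0\sin^2(u/2)$ to $\psi$. Hence $\eta$ depends continuously on $\lambda$. By (19) and Section 7.1, $\eta=\frac12$ at $\lambda=0$.

The argument of $h+fR$ varies by at most $\pi$, while the variation of $\psi$ on $(0,\theta_0)$ grows without bound with $\lambda$. So $\eta=1$ for large $\lambda$. By Theorem 1(c), every $s\in(1,\frac32]$ occurs as the exact exponent in $Q_N=N^{-s+o(1)}$ within this family. The exponent is therefore not determined by the positions and strengths of the singularities.

## 8. Conclusion

An interior singularity of the weight couples mirror points of the spectrum, and a non-negative kernel must compensate for the phase of this coupling. Under the hypotheses of Theorem 1(c), the optimal resolution is $N^{-1+\eta/2+o(1)}$. The explicit factors (21) come arbitrarily close to this exponent.

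For generic positions, the edge exponents also limit the resolution, and the method fails to converge when both exceed $3/2$. Within the class of Theorem 5, only the sieved Jacobi weights (29) keep the resolution $1/N$.

The results concern damping factors, that is, kernels of the form (2). Outside Theorem 1(c), the weights (29), the family of Section 7.1 and the case $\mu\ge2$ of Theorem 2, the bounds obtained need not determine the exact exponent. Logarithmic and one-sided singularities are not treated.

## Appendix. Derivation of Lemma 1

Let $\Phi_k$ be the monic orthogonal polynomials for $W\,d\theta/2\pi$, and $\Phi_k^*$ their reversals. Let $\varkappa_k$ be the leading coefficients of the orthonormal polynomials, and $\varkappa=\lim\varkappa_k$. Surround the points $e^{ic}$, $c\in\mathcal S$, by small fixed discs, so that $e^{ia}$ and $e^{ib}$ are each either a centre or outside the closed discs.

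We use the following outcome of the steepest descent analysis in [14, Section 3 and Theorems 1–2]; see also [15, Section 4]. For $\theta$ near $a$,

$$e^{-im\theta}\begin{pmatrix}\varkappa\,\Phi_{2n+1}(e^{i\theta})\\ \varkappa^{-1}\varkappa_{2n}^2\Phi_{2n}^*(e^{i\theta})\end{pmatrix}=\mathbf R_n(\theta)\,\mathbf v_a(\theta),\qquad\mathbf v_a=\begin{pmatrix}P_a\\ \overline{P_a}\end{pmatrix}.$$

Up to a constant diagonal conjugation, $\mathbf R_n$ is the solution of the final small-norm Riemann–Hilbert problem. It has determinant one and is holomorphic in a fixed neighbourhood of $a$. It has a complete uniform expansion $I+\sum_km^{-k}\mathbf R^{(k)}$.

The coefficients are iterated Cauchy integrals of the jumps on the boundaries of the discs. The jump around $e^{ic}$ is a series in $1/m$ with coefficients independent of $n$, conjugated by ${\rm diag}(e^{imc},e^{-imc})$. Consequently $\mathbf R^{(k)}$ depends on $n$ only through $e^{im\omega}$ with $\omega\in\Omega_k$, and the diagonal of $\mathbf R^{(1)}$ is independent of $n$. Outside the discs,

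$$\mathbf R^{(1)}_{12}=\frac12\sum_{c\in\mathcal S}\frac{\kappa(c)e^{2i(mc+\sigma(c))}}{1-e^{i(\theta-c)}},\qquad\mathbf R^{(1)}_{21}=-\frac12\sum_{c\in\mathcal S}\frac{\kappa(c)e^{-2i(mc+\sigma(c))}}{1-e^{i(\theta-c)}}.$$

Inside the disc around $e^{ic}$, only the summand belonging to $c$ changes.

The Christoffel–Darboux formula now reads

$$D_n(\theta,\varphi)=\frac{\det\bigl(\mathbf R_n(\theta)\mathbf v_a(\theta),\ \mathbf R_n(\varphi)\mathbf v_b(\varphi)\bigr)}{2i\sin\frac{\theta-\varphi}2}.$$

Write

$$\mathbf R_n(\varphi)^{-1}\mathbf R_n(\theta)=I+2i\sin\tfrac{\theta-\varphi}2\;\mathbf X.$$

The matrix $\mathbf X$ is holomorphic near $(a,b)$, including when $a=b$, and inherits the expansion. Since $\det\mathbf R_n=1$ and $D_n$ is real, (10) follows with

$$A_n=\mathbf X_{11}-\overline{\mathbf X_{22}},\qquad B_n=\overline{\mathbf X_{12}}-\mathbf X_{21},$$

where the conjugates are continued analytically from real arguments. Formula (11) follows from

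$$\frac1{1-e^{iu}}=\frac{1+i\cot(u/2)}2,\qquad\cot\frac{\varphi-c}2-\cot\frac{\theta-c}2=\frac{\sin\frac{\theta-\varphi}2}{\sin\frac{\theta-c}2\sin\frac{\varphi-c}2}.\qquad∎$$

## References

1. R. N. Silver, H. Röder, A. F. Voter, J. D. Kress, Kernel polynomial approximations for densities of states and spectral functions, J. Comput. Phys. 124 (1996) 115–130.
2. A. Weiße, G. Wellein, A. Alvermann, H. Fehske, The kernel polynomial method, Rev. Mod. Phys. 78 (2006) 275–306.
3. I. O. Raikov, Y. M. Beltukov, The kernel polynomial method based on Jacobi polynomials, arXiv:2407.03328.
4. T. Chen, A spectrum adaptive kernel polynomial method, arXiv:2308.15683.
5. T. Chen, T. Trogdon, S. Ubaru, Randomized matrix-free quadrature: unified and uniform bounds for stochastic Lanczos quadrature and the kernel polynomial method, arXiv:2204.01941.
6. N. F. Q. Yuan, H. Isobe, L. Fu, Magic of high-order van Hove singularity, Nat. Commun. 10 (2019) 5769.
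7. G. Gasper, Banach algebras for Jacobi series and positivity of a kernel, Ann. of Math. 95 (1972) 261–280.
8. R. Askey, Summability of Jacobi series, Trans. Amer. Math. Soc. 179 (1973) 71–84.
9. Y. Xu, Integration of the intertwining operator for h-harmonic polynomials associated to reflection groups, Proc. Amer. Math. Soc. 125 (1997) 2963–2973.
10. M. Rösler, Positivity of Dunkl's intertwining operator, Duke Math. J. 98 (1999) 445–463.
11. V. M. Badkov, Convergence in the mean and almost everywhere of Fourier series in polynomials orthogonal on an interval, Math. USSR-Sb. 24 (1974) 223–256.
12. J. J. Guadalupe, M. Pérez, F. J. Ruiz, J. L. Varona, Weighted $L^p$-boundedness of Fourier series with respect to generalized Jacobi weights, Publ. Mat. 35 (1991) 449–459.
13. M. Vanlessen, Strong asymptotics of the recurrence coefficients of orthogonal polynomials associated to the generalized Jacobi weight, J. Approx. Theory 125 (2003) 198–237.
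14. A. Martínez-Finkelshtein, K. T.-R. McLaughlin, E. B. Saff, Asymptotics of orthogonal polynomials with respect to an analytic weight with algebraic singularities on the circle, Int. Math. Res. Not. (2006); arXiv:math/0605715.
15. P. Deift, A. Its, I. Krasovsky, Asymptotics of Toeplitz, Hankel, and Toeplitz+Hankel determinants with Fisher–Hartwig singularities, Ann. of Math. 174 (2011) 1243–1299.
16. NIST Digital Library of Mathematical Functions, dlmf.nist.gov.
17. M. Rösler, Generalized Hermite polynomials and the heat equation for Dunkl operators, Comm. Math. Phys. 192 (1998) 519–542.
18. H. Helson, G. Szegő, A problem in prediction theory, Ann. Mat. Pura Appl. 51 (1960) 107–138.
19. W. Al-Salam, W. R. Allaway, R. Askey, Sieved ultraspherical polynomials, Trans. Amer. Math. Soc. 284 (1984) 39–55.
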